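# Horizon-Free Error Bounds for Approximation-Robust Inference in Dynamic Discrete Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

Deaner (2020) bounds the error in approximate value function differences by the span of the Bellman residual times a factor that is typically of order $H=1/(1-\beta)$. We show that this factor greatly overstates the error at the states and choices that occur in stationary data. Under the same assumptions, its square root suffices in mean square. If the transition distributions are dominated by a measure of total mass $N$, the quantiles of the error have bounds that do not depend on $\beta$, and the factor for the mean error is of order $N\log H/\log\log H$. If domination holds only for the endogenous part of the state, the quantile bounds remain free of $\beta$ and the factor for the mean is of order $(NH)^{1/3}$. The bounds allow any shock distribution and need no mixing condition. We give matching lower bounds and, for logit models, confidence sets that are valid in finite samples.

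---

The value function of a dynamic discrete choice model can rarely be computed exactly, so empirical work substitutes an approximation (Rust (1987), Keane and Wolpin (1994)). Behavior depends on this function only through its differences across choices. Theorem 1 of Deaner (2020) bounds the error in these differences by a multiple of the span of the Bellman residual. The residual can be evaluated without solving the model, and so the theorem supports inference that is robust to approximation.

The multiple can be very large. As soon as two transition distributions are mutually singular, it is generally of order $1/(1-\beta)$. This happens in models of replacement, entry and occupational choice, where discount factors close to one are common. The factor cannot be reduced uniformly over states, because a small residual can accumulate forever after an irreversible choice.

However, irreversible choices cannot be made very often. We turn this observation into sharp bounds on the error at the states and choices found in the data. In stationary data, the factor $1/(1-\beta)$ can always be replaced by its square root, up to a constant. Under a domination condition on the transitions, it can be removed altogether for all but an arbitrarily small share of the observations. The condition holds for finite state spaces and for bounded transition densities on a bounded set. A version of the result allows exogenous state variables of any dimension and persistence. We also determine the worst-case order of the mean error.

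Bounds in terms of the span of the residual go back to MacQueen (1966); see also Puterman (1994, Section 6.6). Earlier ways to reduce the horizon factor use further information about the dynamics. Bray (2019a, 2019b) exploits ergodicity and exogeneity to accelerate value iteration. Jaksch et al. (2010), Khodabandehlou et al. (2023) and Glynn et al. (2025) bound relative values using travel or regeneration times. Zurek and Chen (2026) work with a model-specific condition number for the Bellman equation. Mixing times, travel times and condition numbers can be arbitrarily large in models with only a few states, and none enters our bounds. The horizon-free results of Zhang et al. (2024) concern regret in learning, and Oğuz and Bray (2026) reduce the cost of estimation. Neither addresses the accuracy of a given approximation.

We borrow several tools. The square-root bound adapts the total variance argument of Sobel (1982) and Azar et al. (2013). The domination condition is that of Munos (2007), who uses it to change norms in bounds that retain the horizon factor. Our basic inequality is a telescoping argument of the kind behind Doob's upcrossing lemma. The closest precedents for our main results concern martingales with few values. Sonin (1987) shows that a bounded martingale with boundedly many values at each date admits moving barriers that it crosses finitely often in expectation. Gordon and Sonin (2009) show that constant barriers need not exist. To our knowledge, the quantitative bounds in Theorems 2 and 3 and their sharpness in Theorem 5 are new.

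Section 1 sets out the model and the existing bound. Section 2 states the new bounds, and Section 3 applies them to inference. Section 4 shows that they are sharp. Section 5 concludes. All proofs are in the Appendix.

## 1 Background

### The Dynamic Choice Model

The state space $\mathcal S$ is standard Borel and the choice set $\mathcal D$ is finite. Choice $d$ at state $s$ yields utility $u(s,d)+\epsilon_t(d)$, and the next state has distribution $F_{s,d}$. The function $u$ is bounded. The shock vectors $\epsilon_t$ are iid and independent of the current state and the past, and $E[\max_d\epsilon_t(d)]$ is finite. The discount factor is $\beta\in(0,1)$. All functions and transition rules are measurable.

Write $F_{s,d}g=\int g\,dF_{s,d}$ and $G(v)=E[\max_d\{v(d)+\epsilon_t(d)\}]$. The choice-specific expected value function $V$ is the bounded fixed point of

$$T[V](s,d)=\int G\big(u(s',\cdot)+\beta V(s',\cdot)\big)\,F_{s,d}(ds').$$

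The agent maximizes $u(s,d)+\beta V(s,d)+\epsilon_t(d)$, with a fixed rule for ties. We denote the resulting choice probabilities by $\pi(d|s)$.

### The Existing Bound

Let $\tilde V$ be any bounded approximation of $V$, and let $\operatorname{sp}(g)=\sup g-\inf g$. Define

$$e=V-\tilde V,\qquad r=T[\tilde V]-\tilde V,\qquad \rho=\operatorname{sp}(r).$$

Let $\delta$ denote total variation distance and let $\bar\delta=\sup\delta(F_{s,d},F_{s',d'})$. Set

$$H=\frac1{1-\beta\bar\delta},\qquad b(s,d,d')=1+\beta H\,\delta(F_{s,d},F_{s,d'})\le H.$$

Theorem 1 of Deaner (2020) states that

$$|e(s,d)-e(s,d')|\le b(s,d,d')\,\rho. \tag{1}$$

Equality can hold. Suppose that at state $*$, choice $d\in\{0,1\}$ leads to an absorbing state $d$. Take $e(*,d)=d$ and $e(j,\cdot)=j$ for $j=0,1$. Then $\rho=1-\beta$, while the error at $*$ is $1=H\rho$. Thus no bound that is uniform over states can remove the horizon, even with three states.

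### Error at the Observed States

The data are $X_t=(S_t,D_t)$ for $t=1,\dots,n$, generated by the model from an arbitrary initial pair $X_0$. Let $D_t^*$ be an independent second draw from $\pi(\cdot|S_t)$. We study the left side of (1) at these points:

$$\mathcal E_t=|e(S_t,D_t)-e(S_t,D_t^*)|.$$

Write $\bar E=n^{-1}\sum_{t=1}^nE$ and $\bar P=n^{-1}\sum_{t=1}^nP$. Thus $\bar P(\mathcal E_t>x)$ is the expected share of the sample with error above $x$. With two choices and $\pi(1|s)\in[p,1-p]$, dividing this share by $2p(1-p)$ bounds the share at which $|e(S_t,1)-e(S_t,0)|>x$. Our results need no such restriction on $\pi$.

Finally, let

$$\bar\rho=\begin{cases}\rho&\text{if }(X_t)_{t\ge0}\text{ is stationary},\\ \rho\,(1+H/n)&\text{otherwise.}\end{cases}$$

The term $H/n$ accounts for initial conditions. It is needed, since a sample that starts at $*$ in the example above has mean error of order $H\rho/n$.

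## 2 Bounding the Error in the Sample

Our first result uses only the assumptions behind (1). Let $\mu(s,d)=\bar P(S_t=s,D_t=d)$.

**Theorem 1.** *For every bounded $\tilde V$:*

*(a)*
$$\bar E\left[\frac{\mathcal E_t^2}{b(S_t,D_t,D_t^*)}\right]\le9\rho\bar\rho\qquad\text{and}\qquad\bar E[\mathcal E_t^2]\le4H\rho\bar\rho.$$

*(b) Whenever $\mu(s,d)$ and $\mu(s,d')$ are positive,*
$$|e(s,d)-e(s,d')|\le\bar\rho\left(\frac1{\mu(s,d)}+\frac1{\mu(s,d')}\right).$$
*If $\mathcal S$ is finite, then $\bar E[\mathcal E_t]\le4|\mathcal S|\bar\rho$.*

Part (a) replaces $b$ in (1) by $3\sqrt b$ in mean square. Part (b) is a version of the familiar bound by return times. Its first inequality is horizon-free at each frequently visited state, but says nothing when the state is continuously distributed.

To go further, say that the model has *envelope mass at most $N$* if there is a measure $\lambda$ with $\lambda(\mathcal S)\le N$ and $F_{s,d}\le\lambda$ for all $(s,d)$. A finite model has envelope mass at most $|\mathcal S|$. If the transition densities are at most $\bar f$ on a set of volume $A$, one can take $N=\bar fA$. The condition allows periodicity, several ergodic classes and arbitrarily slow mixing.

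Any such $N$ satisfies $N\ge1+\bar\delta$, so (1) is already horizon-free when $N<2$. The three-state example shows that this fails at $N=2$. Our main result recovers a horizon-free bound for every finite $N$.

Let $\ell(a)$ be the least positive integer $L$ with $L^L\ge a$. Then $\ell(a)\sim\log a/\log\log a$ as $a\to\infty$.

**Theorem 2.** *Suppose the model has envelope mass at most $N$. For every bounded $\tilde V$ and every $x>0$,*

$$\bar P(\mathcal E_t\ge x)\le\frac{64N\bar\rho}{x}\qquad\text{and}\qquad\bar E[\mathcal E_t]\le48N\,\ell(H/N^2)\,\bar\rho.$$

In stationary data, the error is therefore below $64N\rho/\alpha$ at all but an expected share $\alpha$ of the observations, whatever the discount factor.

The idea is as follows. Along the agent's path, $e(X_t)$ is a submartingale up to a drift of $\rho$ per period. For any fixed level $c$, its fluctuations across $c$ can then average no more than $\bar\rho$ per period. Domination implies that $O(N)$ levels detect all fluctuations above a given size.

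The envelope mass can be large or infinite when the state includes prices, demand conditions or calendar time. Such variables are usually exogenous. Suppose that $s=(z,y)\in\mathcal Z\times\mathcal Y$, a product of standard Borel spaces, and that

$$F_{s,d}(dz',dy')=Q_z(dz')\,F_{s,d}(dy'|z').$$

Say that the *endogenous envelope mass is at most $N$* if, for each $(z,z')$, some measure on $\mathcal Y$ of mass at most $N$ dominates $F_{(z,y),d}(\cdot|z')$ for all $(y,d)$. The kernel $Q$ is unrestricted.

**Theorem 3.** *Suppose the endogenous envelope mass is at most $N$. For every bounded $\tilde V$ and every $x>0$,*

$$\bar P(\mathcal E_t>x)\le\sqrt{\frac{32N\bar\rho}{x}}\qquad\text{and}\qquad\bar E[\mathcal E_t]\le10(NH)^{1/3}\bar\rho.$$

*If $\mathcal Y$ is finite, then also $\bar E[\sqrt{\mathcal E_t}]\le\sqrt{2|\mathcal Y|\bar\rho}$.*

Here fixed levels no longer suffice, because the exogenous state moves the error around. The proof uses as a moving level the error of a second agent who faces the same exogenous path.

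For example, in a stationary entry and exit model with $|\mathcal Y|=2$, the last inequality gives $\bar P(\mathcal E_t>x)\le2\sqrt{\rho/x}$. This holds for every $\beta$, every shock distribution and every Markov process for market conditions.

We have not optimized the constants, and one should use the smallest applicable bound. The simulation design in Deaner (2020) has $\bar\delta=1$ and envelope mass $3.2$. If its discount factor is raised to $0.9999$, then $b$ is about $2000$ at interior states. Theorem 1 gives a root mean square factor below $135$. The mean bound in Theorem 2 overtakes this only at still longer horizons.

## 3 Choice Probabilities and Robust Inference

In this section the shocks are independent and standard type-1 extreme value. Let $\tilde\pi(d|s)$ be the logit probabilities computed from $\tilde V$.

Let the utility function and discount factor depend on a parameter $\theta$, and take $F$ as known. For each $\theta$, let $\tilde V_\theta$ be an approximation chosen without using the sample. Fix functions $\psi_1,\dots,\psi_k$ from $\mathcal S\times\mathcal D$ to $[0,1]$ and define

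$$\hat m_j(\theta)=\frac1n\sum_{t=1}^n\Big(\psi_j(S_t,D_t)-\sum_d\tilde\pi_\theta(d|S_t)\psi_j(S_t,d)\Big).$$

**Theorem 4.** *(a) The choice probabilities satisfy*

$$\bar E\big[\delta(\pi(\cdot|S_t),\tilde\pi(\cdot|S_t))\big]\le\min\Big\{\sqrt{\bar\rho/2},\ 2\bar\rho+\bar E[\min\{1,\mathcal E_t\}]\Big\}.$$

*If the envelope mass is at most $N$ and $c=64N\bar\rho\in(0,1]$, the right side is at most $2\bar\rho+c(1+\log(1/c))$.*

*(b) Let $\gamma(\theta)$ be any upper bound on the right side in (a), computed for the model with parameter $\theta$. For $\alpha\in(0,1)$, the set*

$$\left\{\theta:\ \max_j|\hat m_j(\theta)|\le\sqrt{\frac{\log(4k/\alpha)}{2n}}+\frac{2\gamma(\theta)}{\alpha}\right\}$$

*contains the true parameter with probability at least $1-\alpha$.*

Theorems 1 to 3 provide $\gamma(\theta)$ from an upper bound on the residual span, such as that in Theorem 2 of Deaner (2020). No further dynamic programming is needed.

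With stationary data and bounded $N$, the allowance for approximation is negligible relative to the sampling term once $\rho\log(1/\rho)=o(n^{-1/2})$, uniformly in $\beta$. The same construction based on (1) would in general require $\rho/(1-\beta)=o(n^{-1/2})$.

## 4 Worst-Case Models

Fix $\beta$ and let $H_0=1/(1-\beta)\ge H$. For a class of models with this discount factor, let $\kappa$ be the supremum of $\bar E[\mathcal E_t]/\rho$ over the class, over stationary data, and over approximations with $\rho>0$. In every class below, the largest factor in (1) is $H_0$.

**Theorem 5.** *For $H_0\ge4$, the quantity $\kappa$ lies between positive constant multiples of the following.*

| Class of models | Order of $\kappa$ |
|---|---|
| All models | $\sqrt{H_0}$ |
| At most $N$ states, for an integer $N\ge3$ | $\min\{\sqrt{H_0},\ N\}$ |
| Envelope mass at most $N$, for $N\ge5$ | $\min\{\sqrt{H_0},\ N\ell(H_0/N^2)\}$ |
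| Endogenous envelope mass at most $N$, for $N\ge H_0^\alpha$ | $\min\{\sqrt{H_0},\ (NH_0)^{1/3}\}$ |

*The constants in the first three rows are absolute. In the last row, $\alpha>0$ is fixed, the constants depend only on $\alpha$, and $H_0$ must exceed a threshold depending on $\alpha$. All lower bounds hold within binary logit models with finitely many states.*

The iterated logarithm in Theorem 2 is therefore necessary. It arises from ladders of increasingly rare states, on which the errors grow geometrically while each rung contributes equally to the mean. The cube root arises when an exogenous clock lets a few endogenous states be reused to imitate a long random walk.

The tail exponents in Theorems 2 and 3 cannot be increased either, as we verify after the proof of Theorem 5.

## 5 Conclusion

The horizon factor in the existing bound is driven by states and choices that make up a vanishing share of stationary data. Its square root always suffices in mean square. Under domination of the transitions, or of their endogenous part, it disappears from the quantiles of the error.

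We have not determined the worst-case mean error when there are exogenous states and $N$ grows more slowly than every power of the horizon. Theorem 3 still applies there, but need not be sharp. The best constants, and inference with an estimated transition rule, are also left open.

## Appendix: Proofs

Adding a constant to $\tilde V$ changes none of $\rho$, $\mathcal E_t$ and $\tilde\pi$, so we normalize $\inf e=0$. Put $M=H\rho$ and

$$\bar e(s)=\sum_d\pi(d|s)e(s,d),\qquad w(s)=G\big(u(s,\cdot)+\beta V(s,\cdot)\big)-G\big(u(s,\cdot)+\beta\tilde V(s,\cdot)\big).$$

We prove the error bounds with $\bar\rho=\rho+M/n$. For stationary data the quantities being bounded do not depend on $n$, and letting $n\to\infty$ gives $\bar\rho=\rho$.

**Lemma 1.** *We have $e(s,d)=r(s,d)+F_{s,d}w$, $\ 0\le w\le\beta\bar e$, $\ 0\le e\le M$ and $r\le\rho$. In particular,*

$$e(X_{t-1})\le\rho+E[e(X_t)\mid X_{t-1}]. \tag{2}$$

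*Proof.* The identity follows from $e=r+T[V]-T[\tilde V]$. Since $e\ge0$ and $G$ is monotone, $w\ge0$. If $D$ is the optimal choice at $s$ for shock $\epsilon$, then

$$\max_d\{u+\beta V+\epsilon\}-\max_d\{u+\beta\tilde V+\epsilon\}\le\beta e(s,D).$$

Taking expectations gives $w\le\beta\bar e$.

As in Deaner (2020), it follows that $\operatorname{sp}(e)\le\rho+\bar\delta\operatorname{sp}(w)\le\rho+\beta\bar\delta\operatorname{sp}(e)$, so $e\le M$. Since $w\ge0$ we have $r\le e$. Hence $\inf r\le0$ and $\sup r\le\rho$. Combining these facts gives (2). ∎

If $\rho=0$, then $e=0$ and the error bounds are trivial. We assume $\rho>0$ from now on.

**Lemma 2.** *Let $U_t\in[0,M]^k$ be adapted to $(\mathcal F_t)$, with $U_{t-1}\le\rho+E[U_t|\mathcal F_{t-1}]$ in each coordinate. Let $\mathcal F_{t-1}\subset\mathcal H_t\subset\mathcal F_t$. Suppose $f$ is convex and $f(a)-f(a')\le C\max_i(a_i-a_i')_+$ on $[0,M]^k$. Then*

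$$\bar E\big[f(U_t)-f(E[U_t|\mathcal H_t])\big]\le C\bar\rho.$$

*Proof.* The assumptions and Jensen's inequality give

$$Ef(U_{t-1})\le C\rho+Ef(E[U_t|\mathcal F_{t-1}])\le C\rho+Ef(E[U_t|\mathcal H_t]).$$

The $t$-th term is therefore at most $C\rho+Ef(U_t)-Ef(U_{t-1})$. Sum over $t$ and use $f(U_n)-f(U_0)\le CM$. ∎

We use three functions $f$: the square, with $C=2M$; the function $(\cdot-c)_+$, with $C=1$; and the maximum of two coordinates, with $C=1$. For the second, note that any integrable $U$ satisfies

$$E(U-c)_+-(EU-c)_+=\min\{E(U-c)_+,\,E(c-U)_+\}. \tag{3}$$

**Lemma 3.** *Let $\Lambda$ be a measure on $[0,M]$ with mass in $[1,N]$, and let $0<a\le1/2$. There is a grid of at most $N/a$ points such that each open interval in its complement has mass at most $a$. Let $\mathcal Q$ be the grid for $a=1/2$. Every probability measure $\nu\le\Lambda$ has an "anchor" $q\in\mathcal Q$ with $\nu(-\infty,q]\ge1/4$ and $\nu[q,\infty)\ge1/4$.*

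*Proof.* Take the points $\inf\{c:\Lambda(-\infty,c]\ge ja\}$ for integers $1\le j\le\Lambda(\mathbb R)/a$. These have the first property.

Let $q$ be the least point of $\mathcal Q$ with $\nu(-\infty,q]\ge1/4$. It exists because the last open interval has mass at most $1/2$. By minimality, $\nu(-\infty,q)\le1/4+1/2$. ∎

### Proof of Theorem 1

(a) Apply Lemma 2 to the square of $U_t=e(X_t)$, with $\mathcal H_t=\sigma(X_0,\dots,X_{t-1},S_t)$. This gives

$$\bar E[\mathcal E_t^2]=2\bar E[\operatorname{Var}(e(X_t)|S_t)]\le4M\bar\rho,$$

which is the second inequality.

For the first, take $U_t=w(S_{t+1})/\beta\in[0,M]$ and $\mathcal F_t=\sigma(X_0,\dots,X_t,S_{t+1})$. By Lemma 1,

$$U_{t-1}\le\bar e(S_t)\le\rho+E[w(S_{t+1})|S_t]\le\rho+E[U_t|\mathcal F_{t-1}].$$

Lemma 2 with $\mathcal H_t=\mathcal F_{t-1}$ yields $\bar E[\operatorname{Var}(w(S_{t+1})|S_t)]\le2\beta^2M\bar\rho$.

Let $c(s)=E[w(S_{t+1})|S_t=s]$ and $\Sigma(s,d,d')=(F_{s,d}+F_{s,d'})\big[(w-c(s))^2\big]$. Then $\bar E[\Sigma(S_t,D_t,D_t^*)]\le4\beta^2M\bar\rho$.

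Write $\delta=\delta(F_{s,d},F_{s,d'})$. The measure $|F_{s,d}-F_{s,d'}|$ has mass $2\delta$ and is at most $F_{s,d}+F_{s,d'}$. Two applications of the Cauchy–Schwarz inequality give

$$|e(s,d)-e(s,d')|^2\le\big(\rho+\sqrt{2\delta\Sigma}\big)^2\le(1+\beta H\delta)\Big(\rho^2+\frac{2\Sigma}{\beta H}\Big).$$

Divide by $b$ and average. The result is at most $\rho^2+8\beta\rho\bar\rho\le9\rho\bar\rho$.

(b) Let $J_s(c)$ be the quantity (3) for $U=e(s,D)$ with $D\sim\pi(\cdot|s)$. Lemma 2, with the first choice of $U_t$ and $\mathcal H_t$ above, gives $\bar E[J_{S_t}(c)]\le\bar\rho$ for every fixed $c$. Since $J\ge0$,

$$\bar P(S_t=s)\,J_s(c)\le\bar\rho\quad\text{for all }s,c. \tag{4}$$

If $e(s,d')\le c\le e(s,d)$, the left side is at least

$$\min\{\mu(s,d)(e(s,d)-c),\ \mu(s,d')(c-e(s,d'))\}.$$

Choosing $c$ to equalize the two terms proves the first claim.

For the second, $J_s(\bar e(s))=\frac12E|e(s,D)-\bar e(s)|\ge\frac14E[\mathcal E_t|S_t=s]$. Use $c=\bar e(s)$ in (4) and sum over $s$. ∎

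### Proof of Theorem 2

Let $\Lambda$ be the image of $\lambda(ds)\pi(d|s)$ under $e$. Given $X_{t-1}$, the variables $e(S_t,D_t)$ and $e(S_t,D_t^*)$ have the same law $\nu$, and $\nu\le\Lambda$. Let $U$ have law $\nu$, and write $E_\nu$ and $P_\nu$ for expectation and probability under this law. Let $\sigma^2$ be its variance, $q\in\mathcal Q$ its anchor, and $J(c)$ the quantity (3).

These objects depend on $X_{t-1}$, but the grids do not. By (2) and Lemma 2,

$$\bar E[J(c)]\le\bar\rho\ \text{ for each fixed }c,\qquad\bar E[\sigma^2]\le2M\bar\rho.$$

Since $J\ge0$ and $|\mathcal Q|\le2N$, for each fixed $a$ we have

$$\bar E[J(q+a)]\le\sum_{q'\in\mathcal Q}\bar E[J(q'+a)]\le2N\bar\rho. \tag{5}$$

*The tail bound.* Let $p=P_\nu(U\ge q+x)$, so that $p\le3/4$. By (3) and the anchor property,

$$J(q+3x/4)\ge\min\{xp/4,\ 3x/16\}=xp/4.$$

The lower tail is symmetric. Hence (5) gives $\bar E[P_\nu(|U-q|\ge x)]\le16N\bar\rho/x$. If $\mathcal E_t\ge x$, then one of its two terms is at least $x/2$ away from $q$. So $\bar P(\mathcal E_t\ge x)\le64N\bar\rho/x$.

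*The mean bound.* Let $L=\ell(H/N^2)$. If $L=1$, then $H\le N^2$ and Theorem 1(a) suffices. Suppose $L\ge2$.

Put $\phi(c)=\min\{P_\nu(U>c),P_\nu(U<c)\}$. The integral of $\phi$ equals the mean absolute deviation of $U$ about a median. Thus

$$E[\mathcal E_t|X_{t-1}]\le2\int\phi(c)\,dc. \tag{6}$$

Let $x_i=N\bar\rho L^i$ for $i=1,\dots,L$. We bound the integral over four regions that cover the real line.

1. *The region $\phi>1/L$.* Take the grid from Lemma 3 with $a=1/(2L)$. On its two unbounded intervals, $\phi\le1/(2L)$. Suppose $c$ lies in a bounded interval $(g,g')$ and $\phi(c)>1/L$. The interval has $\nu$-mass at most $1/(2L)$, so both $P_\nu(U\le g)$ and $P_\nu(U\ge g')$ are at least $\phi(c)/2$. Therefore
$$J\big((g+g')/2\big)\ge(g'-g)\phi(c)/4.$$
This interval contributes at most $4J((g+g')/2)$. There are at most $2NL$ bounded intervals, so the average contribution is at most $8NL\bar\rho$.

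2. *The region $\phi\le1/L$ and $|c-q|\le x_1$.* This contributes at most $2x_1/L=2N\bar\rho$.

3. *The regions $\phi\le1/L$ and $x_i\le|c-q|\le x_{i+1}$.* The part to the right of $q$ contributes at most
$$\min\{x_i,\ E_\nu(U-q-x_i)_+\}\le4J(q+x_i),$$
because $E_\nu(q+x_i-U)_+\ge x_i/4$. The part to the left is symmetric. By (5), the $L-1$ values of $i$ contribute at most $16N(L-1)\bar\rho$ on average.

4. *The region $|c-q|>x_L$.* The anchor property gives $\sigma^2\ge(q-E_\nu U)^2/4$, so $E_\nu(U-q)^2\le5\sigma^2$. The contribution is at most
$$E_\nu(|U-q|-x_L)_+\le\frac{E_\nu(U-q)^2}{4x_L}\le\frac{5\sigma^2}{4x_L}.$$
Since $x_L\ge M/N$, its average is at most $\frac52N\bar\rho$.

The four bounds sum to less than $24NL\bar\rho$. Now apply (6). ∎

### Proof of Theorem 3

Construct a second agent with $X_0'=X_0$. In each period, first draw the common exogenous state $Z_t$. Then draw the two agents' endogenous states and choices independently, each according to the model.

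Let $\mathcal F_t$ be their joint history and let $\mathcal G_t=\sigma(X_0,Z_1,\dots,Z_t)$. Each agent is Markov with respect to $(\mathcal F_t)$, so Lemma 2 applies to $U_t=(e(X_t),e(X_t'))$. By exogeneity, their histories through period $t$ are iid given $\mathcal G_t$.

*The tail bound.* Take $\mathcal H_t=\sigma(\mathcal F_{t-1},Z_t)$. Given $\mathcal H_t$, the variables $U=e(X_t)$ and $U'=e(X_t')$ are independent. The Jensen gap for their maximum is

$$\Gamma_t=\min\{E[(U-U')_+|\mathcal H_t],\ E[(U'-U)_+|\mathcal H_t]\}.$$

Lemma 2 gives $\bar E[\Gamma_t]\le\bar\rho$.

Fix a realization of the variables generating $\mathcal G_t$. The conditional laws of $U$ and $U'$ given $\mathcal H_t$ are all dominated by one measure of mass at most $N$. Let $q,q'\in\mathcal Q$ be their anchors. Define

$$A_+=E[(U-q)_+|\mathcal H_t],\qquad A_-=E[(q-U)_+|\mathcal H_t],$$

and define $A'_\pm$ likewise. Given $\mathcal G_t$, the triples $(q,A_+,A_-)$ and $(q',A_+',A_-')$ are iid.

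On the event $q=q'$, we have

$$(U-U')_+\ge(U-q)_+1\{U'\le q\}+(q-U')_+1\{U\ge q\}.$$

The conditional mean of the left side is thus at least $(A_++A_-')/4$. Exchanging the agents, we obtain

$$\Gamma_t\ge\tfrac14\,1\{q=q'\}\big(\min\{A_+,A_+'\}+\min\{A_-,A_-'\}\big).$$

Let $I_\pm=\int_0^\infty P(A_\pm>a|\mathcal G_t)^2\,da$. Conditional independence and the Cauchy–Schwarz inequality give

$$E\big[1\{q=q'\}\min\{A_\pm,A'_\pm\}\,\big|\,\mathcal G_t\big]=\int_0^\infty\sum_{c\in\mathcal Q}P(q=c,A_\pm>a|\mathcal G_t)^2\,da\ge\frac{I_\pm}{2N}.$$

Hence $I_++I_-\le8N\,E[\Gamma_t|\mathcal G_t]$.

On the other hand, $E[\mathcal E_t|\mathcal H_t]\le2(A_++A_-)$. By the Markov and Cauchy–Schwarz inequalities,

$$\begin{aligned}
P(\mathcal E_t>x|\mathcal G_t)&\le\sum_\pm E\big[\min\{1,2A_\pm/x\}\,\big|\,\mathcal G_t\big]\\
&=\sum_\pm\frac2x\int_0^{x/2}P(A_\pm>a|\mathcal G_t)\,da\\
&\le\sum_\pm\sqrt{2I_\pm/x}\ \le\ \sqrt{32N\,E[\Gamma_t|\mathcal G_t]/x}.
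\end{aligned}$$

The first and last expressions do not involve the grid, so no measurable selection of grids is needed. Averaging and using Jensen's inequality proves the tail bound.

*The mean bound.* For $x_0>0$, the tail bound and Theorem 1(a) imply

$$\bar E[\mathcal E_t]\le\int_0^{x_0}\sqrt{32N\bar\rho/x}\,dx+\frac{\bar E[\mathcal E_t^2]}{4x_0}\le2\sqrt{32N\bar\rho x_0}+\frac{H\bar\rho^2}{x_0}.$$

At $x_0=\bar\rho\,(H^2/(32N))^{1/3}$, this equals $3(32NH)^{1/3}\bar\rho\le10(NH)^{1/3}\bar\rho$.

*Finite $\mathcal Y$.* Now take $\mathcal H_t=\sigma(\mathcal F_{t-1},S_t,S_t')$. Let $g(s)=E[\mathcal E_t|S_t=s]$ and $p_t(s)=P(S_t=s|\mathcal G_t)$. The Jensen gap for the maximum is nonnegative, and equals $g(S_t)/2$ when $S_t=S_t'$. Lemma 2 gives

$$\bar E\Big[\sum_sp_t(s)^2g(s)\Big]\le2\bar\rho.$$

Each $p_t$ is supported on at most $|\mathcal Y|$ points. Therefore

$$\bar E[\sqrt{\mathcal E_t}]\le\bar E\Big[\sum_sp_t(s)\sqrt{g(s)}\Big]\le\Big(|\mathcal Y|\,\bar E\Big[\sum_sp_t(s)^2g(s)\Big]\Big)^{1/2}\le\sqrt{2|\mathcal Y|\bar\rho}.\qquad∎$$

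### Proof of Theorem 4

(a) In the logit model, $\log(\pi(d|s)/\tilde\pi(d|s))=\beta e(s,d)-w(s)$. The Kullback–Leibler divergence from $\pi$ to $\tilde\pi$ at $s$ is thus $\mathrm{KL}(s)=\beta\bar e(s)-w(s)$. By Lemma 1,

$$E[\mathrm{KL}(S_t)]=\beta Ee(X_t)-Ee(X_{t-1})+Er(X_{t-1})\le\rho+Ee(X_t)-Ee(X_{t-1}).$$

Summing gives $\bar E[\mathrm{KL}(S_t)]\le\bar\rho$. The bound $\sqrt{\bar\rho/2}$ follows from Pinsker's inequality.

Fix $s$, and let $\xi$ and $\xi^*$ be the log probability ratios at two independent draws from $\pi(\cdot|s)$. The total variation distance at $s$ and the divergence satisfy

$$\delta=E(1-\exp(-\xi))_+=E(\exp(-\xi)-1)_+,\qquad\mathrm{KL}=E[\exp(-\xi)-1+\xi].$$

Let $\chi(a)=\min\{1,a_+\}$ and let $m$ be a median of $\xi$. By independence,

$$E\min\{1,|\xi-\xi^*|\}=2E\chi(\xi-\xi^*)\ge\max\{E\chi(\xi-m),\ E\chi(m-\xi)\}.$$

If $m\le0$, then $\delta\le E\chi(\xi)\le E\chi(\xi-m)$. If $m>0$, we use

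$$(\exp(a)-1)_+\le\chi(a)+2(\exp(a)-1-a).$$

This is immediate for $a\le1$, and follows from $\exp(a)\ge2a$ for $a>1$. Taking $a=-\xi$ gives $\delta\le E\chi(m-\xi)+2\,\mathrm{KL}$.

In both cases $\delta\le E\min\{1,|\xi-\xi^*|\}+2\,\mathrm{KL}$. Since $|\xi-\xi^*|$ is distributed as $\beta\mathcal E_t$ given $S_t=s$, averaging proves the second bound. For the last claim, Theorem 2 gives

$$\bar E[\min\{1,\mathcal E_t\}]\le\int_0^1\min\{1,c/x\}\,dx=c(1+\log(1/c)).$$

(b) At the true parameter, $\hat m_j$ is the sum of two terms. The first is the average of the martingale differences $\psi_j(S_t,D_t)-\sum_d\pi(d|S_t)\psi_j(S_t,d)$, each with conditional range at most one. By the Azuma–Hoeffding inequality and a union bound, all $k$ averages are at most $\sqrt{\log(4k/\alpha)/(2n)}$ in absolute value with probability at least $1-\alpha/2$.

For every $j$, the second term is at most $n^{-1}\sum_t\delta(\pi(\cdot|S_t),\tilde\pi(\cdot|S_t))$ in absolute value. By (a) and Markov's inequality, this exceeds $2\gamma/\alpha$ with probability at most $\alpha/2$. ∎

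### Proof of Theorem 5

The upper bounds follow from Theorems 1 to 3 and $H\le H_0$.

*Reduction.* Take a finite state space, $\mathcal D=\{0,1\}$, logit shocks and $u=0$. Then $V$ is constant and each choice has probability $1/2$. For a function $h$ on states, which we call height, let $Ph(s)=\frac12(F_{s,0}h+F_{s,1}h)$.

Set $\tilde V(s,d)=V(s,d)-\eta F_{s,d}h$, without the normalization used above. As $\eta\downarrow0$, we have $w=\beta\eta Ph+O(\eta^2)$ and hence

$$r(s,d)=\eta F_{s,d}(h-\beta Ph)+O(\eta^2).$$

Also, $\bar E[\mathcal E_t]=\frac\eta2E|F_{S,1}h-F_{S,0}h|$, where $S$ has the stationary law. Any class containing this model therefore has

$$\kappa\ge\frac{\frac12E|F_{S,1}h-F_{S,0}h|}{2\max|h-Ph|+\operatorname{sp}(h)/H_0}. \tag{7}$$

*Ladders.* Take integers $m\ge1$, $L\ge2$ and $1\le K\le L$ with $2m^2L^K\le H_0$. Put $x_k=2mL^{k-1}$ and $R=x_{K+1}$.

The states are hubs $j=0,\dots,m$ at heights $jR$, and rungs $(j,k)$ at heights $jR+x_k$, for $0\le j<m$ and $1\le k\le K$. Interpret $(j,K+1)$ as hub $j+1$. Let $\omega_0=\omega_m=1$, and let $\omega_j=1/m$ for the other hubs. The transitions are as follows.

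- At hub $j$ the choice has no effect. The state moves to $(j,1)$ with probability $1/(\omega_jx_1)$ if $j<m$. It moves to hub $j-1$ with probability $1/(\omega_jR)$ if $j>0$. Otherwise it stays. Each moving probability is at most $1/2$.
- At rung $(j,k)$, choice $0$ leads to hub $j$. Choice $1$ leads to $(j,k+1)$ with probability $2/L$, and to hub $j$ otherwise.

We have $Ph=h$ except at the two end hubs, where $|Ph-h|=1$. Also $\operatorname{sp}(h)=mR\le H_0$. The denominator in (7) is at most $3$.

Give hub $j$ weight $\omega_j$ and rung $(j,k)$ weight $1/x_k$. The inflow to each rung equals its weight. If $j<m$, the rungs $(j,\cdot)$ return flow $1/x_1-1/R$ to hub $j$, and hub $j+1$ sends it $1/R$. If $j>0$, rung $(j-1,K)$ sends it $1/R$. These inflows match its outflow, so the weights are invariant. Their total is at most $3+m\sum_k1/x_k\le4$.

At rung $(j,k)$ we have $F_{s,1}h-F_{s,0}h=2x_k$. The numerator in (7) is therefore at least $mK/4$, and

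$$\kappa\ge mK/12.$$

The envelope mass is at most $(m+1)+m/2+2m(K-1)/L\le5m$. The three terms account for hubs, first rungs and later rungs.

With $K=1$ and $L=2$, the model has $2m+1$ states and requires only $4m^2\le H_0$. Taking the largest admissible $m$ proves the first two rows. It also proves the third row when $\ell(H_0/N^2)\le2$, and the fourth when $N>\sqrt{H_0}$.

If $\ell(H_0/N^2)\ge3$, take $m=\lfloor N/5\rfloor$ and $K=L=\ell(H_0/N^2)-1$. Then $2m^2L^K\le N^2L^L<H_0$, and $mK\ge N\ell(H_0/N^2)/15$. This completes the third row.

*Schedules.* It remains to treat the fourth row for $H_0^\alpha\le N\le\sqrt{H_0}$. A *schedule* of type $(p,\tau,R,W)$ is a time-inhomogeneous Markov martingale $h_0,\dots,h_\tau$ on the integers with these properties:

- $h_0=0$, $|h_t|\le R$ for all $t$, and $|h_\tau|=R$.
- Each $h_t$ has at most $p$ possible values.
- Certain pairs of time and position are marked. At these, the next step is $\pm1$ with equal probabilities. The expected number of visits to marked pairs is at least $W$.

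The martingale property makes $\pm R$ absorbing and equally likely as endpoints.

Run a simple random walk for $k^2$ steps, stopped at $\pm k$, and mark every unstopped step. Then make one martingale jump to $\pm k$. The probability of stopping by time $t$ is at most $E[h_t^2]/k^2\le t/k^2$. The expected number of marked steps is thus at least $k^2/2$. This is a schedule of type $(2k+1,\ k^2+1,\ k,\ k^2/2)$.

Given a schedule of type $(p,\tau,R,W)$ and an integer $j\ge1$, we construct one of type

$$(p+2j+1,\ \ j^3\tau+1,\ \ jR,\ \ j^2W/2). \tag{8}$$

Run $j^2$ rounds of a simple random walk with step size $R$, stopped at $\pm jR$. At the start of a round, the unstopped positions $aR$ have a common parity of $a$, so there are at most $j$ of them. Divide the round into $j$ slots of length $\tau$. Assign one slot to each such $a$, and leave any others idle.

In the slot for $a$, a process at $aR$ follows the given schedule translated by $aR$, with its marks. A process outside the interval $((a-1)R,(a+1)R)$ stays where it is. A process that has moved has the opposite parity, so it does not move again in that round. After the last round, make one martingale jump to $\pm jR$.

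At any time, the position is one of $2j+1$ multiples of $R$ or one of $p$ translated positions. The expected number of unstopped rounds is at least $j^2/2$. This proves (8).

Start from the first schedule and apply (8) $K-1$ times with $j\le k$. The result has

$$p\le K(2k+1),\qquad\tau\le2^Kk^2j^{3(K-1)},\qquad R=kj^{K-1},\qquad W\ge2^{-K}R^2.$$

*From a schedule to a model.* Let the exogenous state be a deterministic clock of period $2\tau$. For the first $\tau$ steps the height follows the schedule. At marked pairs, choice $d$ produces the step $2d-1$. Elsewhere the choice has no effect. Over the next $\tau$ steps, the height returns linearly from $\pm R$ to zero.

The endogenous state is a label for the height among those possible at the current clock time. Unused labels duplicate used ones. At most $K(2k+1)$ labels are needed, and their number bounds the endogenous envelope mass. A stationary law is obtained by observing the cycle at a uniformly drawn time.

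If $\tau\le H_0$, the denominator in (7) is at most $2R/\tau+2R/H_0\le4R/\tau$. The numerator is at least $W/(2\tau)$. Hence $\kappa\ge W/(8R)\ge2^{-K-3}R$.

Now choose

$$K=1+\lceil1/\alpha\rceil,\qquad k=\Big\lfloor\frac N{3\cdot2^K}\Big\rfloor,\qquad j=\Big\lfloor\Big(\frac{H_0}{2^Kk^2}\Big)^{1/(3K-3)}\Big\rfloor.$$

For $H_0$ large in terms of $\alpha$, we have $k\ge N/(6\cdot2^K)$ and $1\le j\le H_0^{\alpha/3}\le k$. Moreover, $K(2k+1)\le N$ and $\tau\le H_0$. Rounding reduces $j$ by at most a factor of two, so

$$R\ge2^{1-4K/3}(kH_0)^{1/3}.$$

Thus $\kappa$ is at least a positive multiple of $(NH_0)^{1/3}$, with a constant depending only on $\alpha$. ∎

*Sharpness of the tail exponents.* In the ladder model, $\bar P(\mathcal E_t\ge2\eta x_k)\ge m/(8x_k)$, and $\rho\le4\eta$ for small $\eta$. With $m=\lfloor N/5\rfloor$, this probability is at least a constant times $N\rho/x$ at $x=2\eta x_k$. This matches Theorem 2.

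Suppose Theorem 3 held with a tail bound $C(N\bar\rho/x)^a$ for some $a\in(1/2,1)$. The truncation argument in its proof would then give

$$\kappa=O\big(N^{a/(2-a)}H_0^{(1-a)/(2-a)}\big).$$

Since $(1-a)/(2-a)<1/3$, this contradicts the last row of Theorem 5 for $N=H_0^\alpha$ with $\alpha$ small.
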